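# Bounded Brézis Pseudomonotone Operators on Separable Reflexive Spaces Are of Leray–Lions Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a bounded operator on a separable reflexive Banach space is pseudomonotone in the sense of Brézis if and only if it is of the calculus of variations type in the sense of Leray and Lions. On a weakly compact set, such an operator can be written as $Tx=A(x,x)$, where $A(x,\cdot)$ is monotone and $A$ is continuous off the diagonal for the weak topology in $x$ and the norm topology in the second variable. We characterize the operators for which $A$ can be chosen continuous everywhere, and those for which $A(x,\cdot)$ can in addition be the derivative of a convex function. The latter class contains all bounded continuous operators of class $(S_+)$. Hence, on bounded closed convex sets, Tikhonov regularization makes every bounded continuous pseudomonotone operator semimonotone in the sense of Browder. A Lipschitz example shows that this fails without regularization.

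**Keywords.** Brézis pseudomonotonicity; Equilibrium problems; Leray–Lions operators; Semimonotone operators; Tikhonov regularization.

## 1. Introduction

Let $K$ be a closed convex subset of a real Banach space $X$. The equilibrium problem for a bifunction $\Phi$ vanishing on the diagonal asks for $\bar x\in K$ with

$$\Phi(\bar x,y)\ge 0\quad\text{for all }y\in K. \tag{1.1}$$

For $\Phi(x,y)=\langle Tx,y-x\rangle$, this is the variational inequality of the operator $T$.

The first extensions of monotone operator theory to quasilinear problems separated a monotone variable from a compact one. Browder [1, 2] and Leray and Lions [3] assumed that

$$Tx=A(x,x), \tag{1.2}$$

where $A$ has a monotonicity property in its second argument and behaves well under weak convergence in its first. In 1968, Brézis [4] introduced pseudomonotonicity, which refers to $T$ alone. The Leray–Lions operators are pseudomonotone [5, Chapter 2, Section 2.5], and the condition of Brézis became the standard hypothesis. Gwinner [6] carried it over to bifunctions, and Steck [7] showed that it is strictly weaker than Ky Fan hemicontinuity. Chadli [8] proved, under weak coercivity conditions, that it suffices for the Tikhonov regularization of (1.1).

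Pseudomonotonicity is usually regarded as a way of dispensing with the structure (1.2). In this paper, we show that it produces that structure. All our results concern bounded operators on separable reflexive spaces.

We first prove that the classes of Brézis and of Leray and Lions coincide (Theorem 3.1). We then work on a weakly compact set and ask for more: $A(x,\cdot)$ should be monotone, and $A$ should be jointly continuous, with the weak topology on the first variable. Theorem 3.3 gives a necessary and sufficient condition on $T$ for this. It also shows that, for every pseudomonotone $T$, continuity can be achieved off the diagonal. Theorem 3.2 gives a necessary and sufficient condition when $A(x,\cdot)$ must be the derivative of a convex function. The Tikhonov regularizations of continuous pseudomonotone operators satisfy this condition. As a result, the regularized problems are fixed point problems for completely continuous maps defined by convex minimization (Theorem 3.4). The unregularized operator need not be semimonotone (Example 3.2).

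The converse results known to us are of other kinds. Boccardo and Dacorogna [9] characterize pseudomonotone differential operators in divergence form. Ernst and Théra [10] characterize linear pseudomonotone operators on Hilbert spaces by the solvability of variational inequalities. Visintin [11] obtains variational formulations for semimonotone operators, with (1.2) as a hypothesis.

Our proofs borrow three ideas from monotone operator theory: representative functions [12], the Debrunner–Flor extension argument [13], and the fact that a resolvent average inherits regularity from a single one of its members [14]. The difficulty is to make these constructions weakly continuous in $x$, although the point $(x,Tx)$ through which the graph of $A(x,\cdot)$ must pass is not.

## 2. Preliminaries

Throughout, $X$ is a real separable reflexive Banach space. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. An operator is *bounded* if it maps bounded sets to bounded sets.

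We fix an equivalent norm for which $X$ and $X^*$ are locally uniformly convex, and use the following standard facts (see [2, 15]).

- In $X$ and $X^*$, weak convergence together with convergence of the norms implies norm convergence.
- The duality map $J$, which is the derivative of $\frac12\|\cdot\|^2$, is continuous. Moreover, $\langle Jx_n-Jx,x_n-x\rangle\to0$ implies $x_n\to x$.
- On a reflexive space, a bounded monotone operator with nonempty closed convex values everywhere and with norm$\times$weak closed graph is maximal monotone. Its sum with the duality map is surjective.

**Definition 2.1.** Let $K\subset X$ be weakly closed and let $T:K\to X^*$ be bounded. A sequence $x_n\rightharpoonup x$ in $K$ is *critical* if $\limsup\langle Tx_n,x_n-x\rangle\le0$. The operator $T$ is

(i) *pseudomonotone* [4] if every critical sequence satisfies $\liminf\langle Tx_n,x_n-y\rangle\ge\langle Tx,x-y\rangle$ for all $y\in X$;

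(ii) *of class $(S_+)$* if every critical sequence converges in norm.

Condition (i) says exactly that every critical sequence satisfies $Tx_n\rightharpoonup Tx$ and $\langle Tx_n,x_n-x\rangle\to0$. It implies that $T$ is demicontinuous, that is, norm-to-weak continuous, and that

$$\liminf\langle Tx_n,x_n-x\rangle\ge0\quad\text{whenever }x_n\rightharpoonup x\text{ in }K. \tag{2.1}$$

A bifunction $\Phi$ is *B-pseudomonotone* on $K$ [6] if $x_n\rightharpoonup x$ in $K$ and $\liminf\Phi(x_n,x)\ge0$ imply $\limsup\Phi(x_n,y)\le\Phi(x,y)$ for all $y\in K$. It is *Ky Fan hemicontinuous* if each $\Phi(\cdot,y)$ is weakly upper semicontinuous.

**Definition 2.2.** [3, 5] A bounded operator $T:X\to X^*$ is *of Leray–Lions type*, or of the calculus of variations type, if $Tx=A(x,x)$ for a map $A:X\times X\to X^*$ with the following properties.

(L1) Each $A(x,\cdot)$ is bounded and hemicontinuous, and $\langle A(x,x)-A(x,y),x-y\rangle\ge0$.

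(L2) Each $A(\cdot,y)$ is bounded and hemicontinuous.

(L3) If $x_n\rightharpoonup x$ and $\langle A(x_n,x_n)-A(x_n,x),x_n-x\rangle\to0$, then $A(x_n,y)\rightharpoonup A(x,y)$ for all $y$.

(L4) If $x_n\rightharpoonup x$ and $A(x_n,y)\rightharpoonup\psi$, then $\langle A(x_n,y),x_n\rangle\to\langle\psi,x\rangle$.

From now on, $K$ is a nonempty weakly compact subset of $X$, and $d$ is a metric for its weak topology.

**Definition 2.3.** A *monotone representation* of $T:K\to X^*$ is a map $A:K\times X\to X^*$ such that $A(x,x)=Tx$ and each $A(x,\cdot)$ is monotone and hemicontinuous.

(i) $A$ is *continuous at* $(x,y)$ if $x_n\rightharpoonup x$ and $y_n\to y$ imply $A(x_n,y_n)\to A(x,y)$.

(ii) $A$ is *potential* if each $A(x,\cdot)$ is the Gâteaux derivative of a convex function.

(iii) $T$ is *semimonotone* [1, 2] if it has a monotone representation for which each $A(\cdot,y)$ is weak-to-norm continuous.

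**Definition 2.4.** Let $T:K\to X^*$ be bounded. We call $(x,g,a)$ a *limit state* of $T$ if some sequence in $K$ satisfies

$$x_n\rightharpoonup x,\qquad Tx_n\rightharpoonup g,\qquad\langle Tx_n,x_n-x\rangle\to a.$$

(i) $T$ is *regular at* $x$ if, for every $\varepsilon>0$, there is $\delta>0$ such that $\|g-Tx\|\le\varepsilon$ for all limit states $(x',g,a)$ with $\|x'-x\|\le\delta$ and $a\le\delta$.

(ii) $T$ is *strongly regular at* $x$ if $Tx_n\to Tx$ for every critical sequence with weak limit $x$.

**Remark 2.1.** (a) An operator that is strongly regular at every point is pseudomonotone. Bounded continuous operators of class $(S_+)$ are strongly regular at every point.

(b) If $T$ is both norm-to-norm and weak-to-weak continuous, then every limit state has the form $(x,Tx,a)$. Hence $T$ is regular at every point.

(c) The set

$$\Gamma=\{(x,g,\langle g,x\rangle+a):(x,g,a)\text{ is a limit state of }T\}$$

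is the weak closure of $\{(x,Tx,\langle Tx,x\rangle):x\in K\}$. It is therefore weakly compact.

## 3. Representation Results and Regularization Method

We begin with a selection lemma. Let $\{e_j\}$ and $\{e_j^*\}$, $j\ge1$, be dense in the unit balls of $X$ and $X^*$, and put

$$|h|_w=\sum_j2^{-j}|\langle e_j^*,h\rangle|,\qquad |g|_w=\sum_j2^{-j}|\langle g,e_j\rangle|.$$

These norms induce the weak topologies on bounded sets. Give the set

$$Y=\{(h,g,s)\in X\times X^*\times\mathbb R:\ h\ne0,\ s\le\langle g,h\rangle\}$$

the metric $|h-h'|_w+|g-g'|_w+|s-s'|$.

**Lemma 3.1.** *There is a continuous map $C:Y\to(X^*,\|\cdot\|)$ such that $p=C(h,g,s)$ satisfies*

$$\langle p,h\rangle>s,\qquad |p-g|_w<|h|_w,\qquad\|p\|<\|g\|+1. \tag{3.1}$$

*Proof.* Fix $p\in\operatorname{span}\{e_j^*\}$. The function $\langle p,\cdot\rangle$ is $|\cdot|_w$-continuous, and $\|g\|=\sup_j\langle g,e_j\rangle$ is $|\cdot|_w$-lower semicontinuous. Hence (3.1) defines an open subset $U_p$ of $Y$.

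The sets $U_p$ cover $Y$. Indeed, given $(h,g,s)\in Y$, it suffices to take $p$ close in norm to $g+tJh$ with $t>0$ small. Combine the constants $p$ by a locally finite partition of unity subordinate to this cover. The resulting map satisfies (3.1), because these conditions are convex in $p$. □

Our first theorem concerns operators on the whole space.

**Theorem 3.1.** *Let $X$ be a separable reflexive Banach space. A bounded operator $T:X\to X^*$ is pseudomonotone if and only if it is of Leray–Lions type.*

*Proof.* The "if" part is proved in [5, Chapter 2, Section 2.5]. Suppose that $T$ is pseudomonotone, and put $A(x,x)=Tx$. For $x\ne y$, set

$$h=y-x,\quad s=\langle Tx,h\rangle,\quad C=C(h,Tx,s),\quad\sigma=\max\{s-\langle Ty,h\rangle,0\},$$

$$\theta=\frac{\sigma}{\sigma+\langle C,h\rangle-s}\in[0,1),\qquad A(x,y)=\theta C+(1-\theta)Ty.$$

The map $A$ is bounded on bounded sets. Considering the cases $\sigma=0$ and $\sigma>0$, we find

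$$\langle A(x,y),y-x\rangle=\max\{\langle Tx,y-x\rangle,\langle Ty,y-x\rangle\}\quad\text{for all }x,y. \tag{3.2}$$

This gives the inequality in (L1).

Below, $s_n,C_n,\theta_n$ denote the above quantities along a sequence. Terms on the diagonal cause no difficulty and are omitted. Fix $x$ and let $y_n\to y$, so that $Ty_n\rightharpoonup Ty$. If $y\ne x$, then $C_n\to C$ and $\theta_n\to\theta$. If $y=x$, then $C_n\rightharpoonup Tx$ by (3.1). In both cases $A(x,y_n)\rightharpoonup A(x,y)$, and (L1) holds.

Next, fix $y$ and let $x_n\rightharpoonup x$. We claim that

$$\langle A(x_n,y),x_n-x\rangle\to0. \tag{3.3}$$

For $y=x$, this follows from (3.2) and (2.1). Let $y\ne x$. Every subsequence has a further subsequence along which $Tx_n\rightharpoonup g$ and $s_n\to\bar s$. By (2.1), $\bar s\le\langle g,y-x\rangle$. Thus $(y-x_n,Tx_n,s_n)$ converges in $Y$ to $(y-x,g,\bar s)$. Along this subsequence, $C_n$, $\theta_n$ and $A(x_n,y)$ converge in norm. This proves (3.3), and hence (L4).

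Suppose now that $\{x_n\}$ is critical. If $y\ne x$, the limits above are $g=Tx$ and $\bar s=\langle Tx,y-x\rangle$, so $A(x_n,y)\to A(x,y)$. If $y=x$, then (3.1) and $Tx_n\rightharpoonup Tx$ give $C_n\rightharpoonup Tx$, so $A(x_n,x)\rightharpoonup Tx$.

Norm convergent sequences are critical, which yields (L2). By (3.3), the sequences in (L3) are critical as well, which yields (L3). □

Condition (L1) compares $A(x,y)$ only with $A(x,x)$. We now seek representations that are fully monotone. **In Lemmas 3.2–3.5, $T:K\to X^*$ is pseudomonotone, $\|Tx\|\le L$ on $K$ with $L>0$, and $B$ is the closed ball of radius $L+1$ about the origin of $X^*$.**

A family of set-valued operators $M_x:X\rightrightarrows B$, $x\in K$, is called *asymptotically monotone* if

$$\liminf\langle p_n-p,y_n-y\rangle\ge0 \tag{3.4}$$

whenever $x_n\rightharpoonup x$, $\{y_n\}$ is bounded, $p_n\in M_{x_n}(y_n)$ and $p\in M_x(y)$. Taking constant sequences shows that each $M_x$ is then monotone.

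**Lemma 3.2.** *There is a function $\varphi:K\times X\to\mathbb R$, weakly continuous in $x$, convex and Gâteaux differentiable in $y$, with $\varphi(x,x)=0$, whose derivative $G=\nabla_y\varphi:K\times X\to B$ has the following properties.*

*(i) $G(x,x)=Tx$, and the family $G(x,\cdot)$ is asymptotically monotone.*

*(ii) If $x_n\rightharpoonup x$ and $y_n\to y$, then $G(x_n,y_n)\rightharpoonup G(x,y)$.*

*(iii) The convergence in (ii) is in norm if $y\ne x$, or if $T$ is strongly regular at $x$.*

*Proof.* We construct the conjugate of $\varphi(x,\cdot)$.

*Step 1: test functions.* Let $\mathscr F$ be the countable family of functions

$$f(p)=c\|p-q\|^2+\langle p,e\rangle+c',$$

where $c>0$ and $c'$ are rational, and $q,e$ range over fixed countable dense sets containing $0$. For $w\in K$, $f\in\mathscr F$ and $r>0$, put

$$\Lambda(w,f,r)=\inf_{\delta>0}\ \sup_{x\in K,\ d(x,w)<\delta}\big[\langle Tx,w-x\rangle+r(f(Tx)+1)\big].$$

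By (2.1), the inequality $\Lambda(w,f,r)<0$ persists when $r$ decreases. Since $T$ is bounded, it also persists when $w$ moves in a small norm neighbourhood in $K$.

Call $f$ *admissible at $w$* if $\limsup f(Tx_n)<-1$ for every critical sequence $x_n\rightharpoonup w$. In this case $\Lambda(w,f,r)<0$ for some $r$. Otherwise, using (2.1), we could choose $x_n$ with $d(x_n,w)<1/n$ and

$$\langle Tx_n,w-x_n\rangle\le n^{-2},\qquad\langle Tx_n,w-x_n\rangle+n^{-1}(f(Tx_n)+1)\ge-n^{-2}.$$

This sequence would be critical and would satisfy $f(Tx_n)\ge-1-2/n$, a contradiction.

Consider the nonempty intersections $D$ of $K$ with closed balls of rational radius centred in a fixed countable dense subset of $X$. Enumerate as $(f_i,D_i)$, $i\ge1$, all pairs $(f,D)$ for which some $r>0$ satisfies $\Lambda(w,f,r)<0$ for every $w\in D$. We have shown:

$$\text{if }f\text{ is admissible at }x,\text{ then }f=f_i\text{ and }x\in D_i\text{ for some }i. \tag{3.5}$$

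Choose the corresponding $r_i>0$ so small that $r_if_i$ is bounded in absolute value by $1/i$ and is $(1/i)$-Lipschitz on $B$. For each $w\in D_i$, we can then choose $k_i(w)\ge i$ such that

$$\langle Tx,w-x\rangle+r_if_i(Tx)-k_i(w)d(x,w)\le-r_i-d(x,w)\quad\text{for all }x\in K. \tag{3.6}$$

On $K\times B$, define

$$F_i(x,p)=r_if_i(p)+\sup_{w\in D_i}\big[\langle p,w\rangle-k_i(w)d(x,w)\big],\qquad F=\sup_iF_i.$$

These functions are finite, convex in $p$, and jointly weakly lower semicontinuous. Each $F_i(x,\cdot)$ is strictly convex.

*Step 2: properties of $F$.* We claim that

$$F(x,p)\ge\langle p,x\rangle,\quad\text{with equality if and only if }p=Tx. \tag{3.7}$$

Infinitely many $f\in\mathscr F$ are less than $-2$ on $B$, so $x\in D_i$ for infinitely many $i$. Taking $w=x$ and letting $i\to\infty$ gives the inequality. Equality at $Tx$ follows from (3.6).

If $p\ne Tx$, choose $e,c'$ with $\langle p,e\rangle+c'>0$ and $\langle Tx,e\rangle+c'<-2$. For $q=0$ and small $c$, the resulting $f$ is admissible at $x$, and $f(p)>0$. Then (3.5) gives $F(x,p)>\langle p,x\rangle$.

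Next, fix $p$ and let $x_n\rightharpoonup x$. Since $k_i\ge i$,

$$\limsup F_{i_n}(x_n,p)\le\langle p,x\rangle\quad\text{if }i_n\to\infty. \tag{3.8}$$

For fixed $i$, we have $\limsup F_i(x_n,p)\le F_i(x,p)$. To see this, choose almost maximizing points $w_n\in D_i$ and pass to a subsequence on which one of the following holds.

- The numbers $k_i(w_n)$ are bounded. Then replacing $x_n$ by $x$ changes the bracket by $o(1)$.
- We have $k_i(w_n)d(x_n,w_n)\to\infty$. Then the bracket tends to $-\infty$.
- We have $d(x_n,w_n)\to0$. Then $w_n\rightharpoonup x$ and $x\in D_i$. The upper limit of the bracket is at most $\langle p,x\rangle$, which is the value given by $w=x$ in $F_i(x,p)$.

Together with (3.7) and (3.8), this shows that $F(\cdot,p)$ is weakly continuous. By (3.7) and (3.8), the supremum over $i$ is attained whenever $p\ne Tx$.

*Step 3: the operator $G$.* Put

$$\varphi(x,y)=\max_{p\in B}\,[\langle p,y\rangle-F(x,p)].$$

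The maximizer is unique. Otherwise $F(x,\cdot)$ would be affine on a nontrivial segment. At a relative interior point different from $Tx$, it would then be touched from below by a strictly convex $F_i(x,\cdot)$, which is impossible.

Denote the maximizer by $G(x,y)$. It is the only subgradient at $y$ of the Lipschitz convex function $\varphi(x,\cdot)$, hence its Gâteaux derivative. By (3.7), $\varphi(x,x)=0$ and $G(x,x)=Tx$.

Conversely, suppose that $G(x,y)=Tx$. Let $\|\xi\|\le1$, $0<t\le1$ and $p=Tx+t\xi$. Maximality and (3.6) give

$$t\langle\xi,y-x\rangle\le F(x,p)-\langle p,x\rangle\le\sup_i\Big(\frac ti-r_i\Big)+\sup_{w\in K}\big[t\langle\xi,w-x\rangle-d(x,w)\big].$$

Dividing by $t$ and letting $t\downarrow0$, we obtain $\langle\xi,y-x\rangle\le0$. Thus $G(x,y)\ne Tx$ whenever $y\ne x$.

*Step 4: continuity.* Let $x_n\rightharpoonup x$, let $\{y_n\}$ be bounded, and put $p_n=G(x_n,y_n)$ and $p=G(x,y)$. Along any subsequence with $p_n\rightharpoonup\bar p$,

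$$\begin{aligned}\liminf\langle p_n-p,y_n\rangle&\ge\liminf\,[F(x_n,p_n)-F(x_n,p)]\\&\ge F(x,\bar p)-F(x,p)\ge\langle\bar p-p,y\rangle.\end{aligned}$$

This proves (3.4). If $y_n\to y$, equality holds throughout. Hence $\bar p=p$ and

$$F(x_n,p_n)\to F(x,p). \tag{3.9}$$

This proves (ii) and the weak continuity of $\varphi(\cdot,y)$.

Suppose that $y\ne x$. Then $p\ne Tx$, so $F(x,p)=F_i(x,p)$ for some $i$. By (3.9), $\limsup F_i(x_n,p_n)\le F_i(x,p)$. Now $F_i$ is the sum of a jointly weakly lower semicontinuous function and a positive multiple of $\|p-q\|^2$. Therefore $\|p_n-q\|\to\|p-q\|$, and $p_n\to p$.

Finally, let $y=x$ and let $T$ be strongly regular at $x$. Given $\varepsilon>0$, take $f=c\|\cdot-q\|^2-2\in\mathscr F$ with $c\ge2/\varepsilon^2$ and $c\|Tx-q\|^2<1$. This function is admissible at $x$. For $i$ as in (3.5),

$$F(x_n,p_n)\ge r_if(p_n)+\langle p_n,x\rangle-k_i(x)d(x_n,x).$$

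By (3.7) and (3.9), $\limsup f(p_n)\le0$. Hence $\limsup\|p_n-Tx\|\le2\varepsilon$, which proves (iii). □

**Theorem 3.2.** *Let $K$ be a nonempty weakly compact subset of a separable reflexive Banach space $X$, and let $T:K\to X^*$ be bounded. Then $T$ has a continuous potential monotone representation if and only if it is strongly regular at every point. In particular, every bounded continuous operator of class $(S_+)$ on $K$ is semimonotone.*

*Proof.* Sufficiency follows from Remark 2.1(a) and Lemma 3.2.

Conversely, let $A$ be such a representation and let $x_n\rightharpoonup x$ be critical. Add the subgradient inequalities for the potential of $A(x_n,\cdot)$ around the cycle $x,\ x_n,\ x+h$. This gives

$$\langle Tx_n-A(x_n,x+h),h\rangle\le\langle Tx_n-A(x_n,x),x_n-x\rangle.$$

The right side does not depend on $h$ and has nonpositive upper limit. Given $\varepsilon>0$, continuity provides $r>0$ such that $\|A(x_n,x+h)-Tx\|\le\varepsilon$ for $\|h\|\le r$ and large $n$. Taking the supremum over these $h$ yields $\limsup\|Tx_n-Tx\|\le\varepsilon$. □

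A skew linear isometry of $\ell^2$ is monotone, but on the unit ball it is not strongly regular at $0$. Potentials therefore cannot suffice in general. The next three lemmas supply the nonpotential part.

For triples $\tau=(y,q,\alpha)$ and $\tau'=(y',q',\alpha')$ in $X\times X^*\times\mathbb R$, put

$$b(\tau,\tau')=\alpha+\alpha'-\langle q,y'\rangle-\langle q',y\rangle.$$

This function is affine in each argument. With $a(\tau)=\alpha-\langle q,y\rangle$, it can be written as

$$b(\tau,\tau')=a(\tau)+a(\tau')+\langle q-q',y-y'\rangle.$$

We identify a pair $(y,q)$ with the triple $(y,q,\langle q,y\rangle)$. A set $S$ of triples is *monotone* if $b\ge0$ on $S\times S$.

**Lemma 3.3.** *Let $\mathscr S\subset K\times(X\times B\times\mathbb R)$ be weakly compact, with nonempty monotone sections $\mathscr S(x)$. There is an asymptotically monotone family $M_x:X\rightrightarrows B$, with nonempty closed convex values and norm$\times$weak closed graphs, such that:*

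*(i) every pair in $\mathscr S(x)$ belongs to the graph of $M_x$;*

*(ii) $b((y,p),\tau)\ge0$ whenever $p\in M_x(y)$ and $\tau\in\mathscr S(x)$.*

*Proof.* Let $S\subset X\times B\times\mathbb R$ be monotone and let $y\in X$. Then $\operatorname{conv}S$ is monotone. For $\tau=(y',q',\alpha')\in\operatorname{conv}S$, we have $b((y,q'),\tau)=a(\tau)\ge0$. The function $b((y,q),\tau)$ is affine in $\tau$, and affine and weakly continuous in $q\in B$. By the minimax theorem,

$$\text{there is }q\in B\text{ such that }b((y,q),\tau)\ge0\text{ for all }\tau\in S. \tag{3.10}$$

Let $\{z_m\}$ be a sequence that has every point of $X$ as a cluster point, and put $\mathscr S_0=\mathscr S$. Suppose that $\mathscr S_{m-1}$ is weakly compact with monotone sections. The sets

$$\{x\in K:\ b((z_m,q),\tau)>-1/m\text{ for all }\tau\in\mathscr S_{m-1}(x)\},\qquad q\in B,$$

are weakly open by compactness, and they cover $K$ by (3.10). A finite partition of unity gives a weak-to-norm continuous map $q_m:K\to B$ such that $q_m(x)$ satisfies this strict inequality at every $x$. Put

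$$\tau_m(x)=\big(z_m,\ q_m(x),\ \langle q_m(x),z_m\rangle+1/m\big),\qquad\mathscr S_m(x)=\mathscr S_{m-1}(x)\cup\{\tau_m(x)\}.$$

Then $\mathscr S_m$ is again weakly compact with monotone sections. Define

$$M_x(y)=\Big\{p\in B:\ b((y,p),\tau)\ge0\text{ for all }\tau\in\bigcup_m\mathscr S_m(x)\Big\}.$$

The values are nonempty by (3.10). All the other assertions, except (3.4), are immediate.

Take data as in (3.4). We may assume that the triples $(y_n,p_n,\langle p_n,y_n\rangle)$ converge weakly to $\bar\tau=(\bar y,\bar p,\bar\alpha)$. Since $\tau_m(x_n)\to\tau_m(x)$ in norm, $b(\bar\tau,\tau_m(x))\ge0$ for all $m$. We also have $b((y,p),\tau_m(x))\ge0$.

Fix $t\in(0,1)$, and let $m\to\infty$ along a subsequence with $z_m\to y+t(\bar y-y)$ and $q_m(x)\rightharpoonup q$. The two inequalities become

$$a(\bar\tau)+(1-t)\langle\bar p-q,\bar y-y\rangle\ge0,\qquad\langle q-p,\bar y-y\rangle\ge0.$$

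Thus $a(\bar\tau)+(1-t)\langle\bar p-p,\bar y-y\rangle\ge0$. Letting $t\downarrow0$, we obtain

$$\lim\langle p_n-p,y_n-y\rangle=b(\bar\tau,(y,p))\ge0.\qquad\square$$

The duality map need not be weakly continuous, so we need a substitute for it. Embed $X$ isometrically in $E=C[0,1]$. Let $P_j$ be the partial sum projections of a monotone Schauder basis of $E$. For $\delta>0$ and $x\in X$, let $Q_\delta(x)$ be the set of $\nu$ in the unit ball of $E^*$ such that

$$\langle\nu,P_jx\rangle\ge0\ \text{ for all }j,\qquad\langle\nu,P_jx\rangle\ge\delta/2\ \text{ whenever }\|P_jx\|>\delta.$$

**Lemma 3.4.** *The sets $Q_\delta(x)$ are nonempty, and the graph of $Q_\delta$ is sequentially weak$\times$weak$^*$ closed. If $\nu\in Q_\delta(x)$, then $\langle\nu,x\rangle\ge0$, and $\langle\nu,x\rangle\ge\delta/2$ when $\|x\|>\delta$.*

*Proof.* The graph is closed because the $P_j$ have finite rank. The inequalities follow from $P_jx\to x$.

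If $\|P_jx\|\le\delta$ for all $j$, then $0\in Q_\delta(x)$. Otherwise, let $k$ be the first index with $\|P_kx\|>\delta$. Consider the convex set of vectors

$$v=P_kx+\sum_{j<k}t_jP_jx,\qquad t_j\ge0.$$

The coordinates of $v$ are those of $P_kx$ multiplied by numbers $c_1\ge\dots\ge c_k=1$. Hence

$$P_kx=v-\sum_{j<k}(c_{j+1}^{-1}-c_j^{-1})P_jv,$$

so that $\delta<\|P_kx\|\le2\|v\|$. By separation, some $\nu'$ of norm one satisfies $\langle\nu',v\rangle\ge\delta/2$ for all such $v$. Consequently $\langle\nu',P_kx\rangle\ge\delta/2$, and $\langle\nu',P_jx\rangle\ge0$ for $j<k$. Thus $\nu'\circ P_k\in Q_\delta(x)$. □

**Lemma 3.5.** *There are asymptotically monotone families $M^i_x:X\rightrightarrows B$, $i\ge1$, with nonempty closed convex values and norm$\times$weak closed graphs, such that $Tx\in M^i_x(x)$ and the following holds. For every $x\in K$ and $\eta>0$, there is $i$ such that all sequences $x_n\rightharpoonup x$, $y_n\to x$, $p_n\in M^i_{x_n}(y_n)$ satisfy*

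$$\limsup|\langle p_n,x_n-x\rangle|\le\eta.$$

*If $T$ is regular at $x$, there is also an $i$ for which all such sequences satisfy $\limsup\|p_n-Tx\|\le\eta$.*

*Proof.* Fix $w\in K$ and $\varepsilon\in(0,1]$, and let $D=1+\operatorname{diam}K$. The translation

$$(y,q,\alpha)\mapsto\big(y-w,\ q-Tw,\ \alpha-\langle Tw,y\rangle-\langle q,w\rangle+\langle Tw,w\rangle\big)$$

is a weak homeomorphism that preserves $a$ and $b$. We use it to compute in coordinates where $w=0$ and $Tw=0$. In these coordinates, $\|g\|\le2L$ for $(x,g,\beta)\in\Gamma$, and the translate of $B$ contains the unit ball and lies in the ball of radius $2L+1$.

We make two constructions at once. In the first, $U(x)=\{\pm x/D\}$. In the second, which is used only if $T$ is regular at $w$, $U(x)$ is the closed unit ball of $X$. In either case there is $\delta>0$ such that

$$\langle g,u\rangle\le\varepsilon/2\quad\text{if }(x,g,\beta)\in\Gamma,\ \|x\|\le\delta,\ \beta\le\delta,\ u\in U(x).$$

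Choose $R>0$ with $2LR\le\varepsilon\delta/2$. By (2.1), $\beta\ge0$ for $(0,g,\beta)\in\Gamma$. Since $\Gamma$ is weakly compact, there is a weakly closed weak neighbourhood $N$ of $0$ in $K$ such that $\beta\ge-\varepsilon R/2$ whenever $(x,g,\beta)\in\Gamma$ and $x\in N$.

Let $\mathscr S(x)$ consist of the triples $(x,g,\beta)\in\Gamma$ and, when $x\in N$, of the triples

$$(Ru,\ -\varepsilon\nu|_X,\ \varepsilon R),\qquad u\in U(x),\ \nu\in Q_\delta(x). \tag{3.11}$$

The set $\mathscr S$ is weakly compact by Lemma 3.4. We check that its sections are monotone. Two triples of $\Gamma$ over the same $x$ satisfy $b\ge0$ by (2.1). Two triples (3.11) do so because $\|u\|,\|\nu\|\le1$. For one triple of each kind,

$$b=\beta+\varepsilon R-R\langle g,u\rangle+\varepsilon\langle\nu,x\rangle.$$

There are three cases.

- If $\|x\|\le\delta$ and $\beta\le\delta$, then $b\ge-\varepsilon R/2+\varepsilon R-\varepsilon R/2=0$.
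- If $\beta>\delta$, then $b\ge\delta-2LR\ge0$.
- If $\|x\|>\delta$, then $b\ge-2LR+\varepsilon\delta/2\ge0$.

Lemma 3.3 now gives a family $M_x$ with $Tx\in M_x(x)$. For $x\in N$ and $p\in M_x(y)$, testing against (3.11) gives

$$R\langle p,u\rangle\le\varepsilon R+(2L+2)\|y\|,\qquad u\in U(x).$$

Choose $0<\rho\le\varepsilon$ with $(2L+2)\rho\le\varepsilon R$, and return to the original coordinates. For $x\in N$, $\|y-w\|<\rho$ and $p\in M_x(y)$, the two constructions give, respectively,

$$|\langle p-Tw,x-w\rangle|\le2D\varepsilon,\qquad\|p-Tw\|\le2\varepsilon. \tag{3.12}$$

Let $V$ be the set of $x$ in the weak interior of $N$ relative to $K$ with $\|x-w\|<\rho$. This is a norm-open neighbourhood of $w$ in $K$. Let $x\in V$, and take sequences as in the statement. For the first construction, (3.12) yields

$$\limsup|\langle p_n,x_n-x\rangle|\le(2D+2L+1)\varepsilon.$$

For the second, (3.12) applies to both $p_n$ and $Tx$, and yields $\limsup\|p_n-Tx\|\le4\varepsilon$.

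For each $\varepsilon=1/m$, countably many sets $V$ of the first kind cover $K$, and countably many of the second kind cover the set of regular points. Enumerate the corresponding families. □

We can now prove the main representation theorem.

**Theorem 3.3.** *Let $K$ be a nonempty weakly compact subset of a separable reflexive Banach space $X$, and let $T:K\to X^*$ be bounded.*

*(i) $T$ is pseudomonotone if and only if it has a monotone representation $A$ such that $x_n\rightharpoonup x$ and $y_n\to y$ imply*

$$A(x_n,y_n)\rightharpoonup A(x,y),\qquad\langle A(x_n,y_n),x_n-x\rangle\to0. \tag{3.13}$$

*(ii) In this case, $A$ can be chosen with bounded range, continuous at every $(x,y)$ with $y\ne x$, and continuous at $(x,x)$ whenever $T$ is regular at $x$. No representation satisfying (3.13) is continuous at any other point of the diagonal.*

*In particular, $T$ has a continuous monotone representation if and only if it is pseudomonotone and regular at every point.*

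*Proof.* Suppose first that $A$ satisfies (3.13). Passing to the limit in $\langle Tx_n-A(x_n,y),x_n-y\rangle\ge0$ shows that every limit state $(x',g,a)$ satisfies

$$a+\langle g-A(x',y),x'-y\rangle\ge0\quad\text{for all }y\in X. \tag{3.14}$$

The choice $y=x'$ gives $a\ge0$. If $a=0$, take $y=x'+th$ and let $t\downarrow0$ to obtain $g=Tx'$. Thus $T$ is pseudomonotone.

Suppose also that $A$ is continuous at $(x,x)$. Given $\varepsilon>0$, choose $r>0$ such that $\|A(x',x'+h)-Tx\|\le\varepsilon$ for $\|x'-x\|\le r$ and $\|h\|\le r$. Then (3.14) gives $\|g-Tx\|\le\varepsilon+a/r$ for these $x'$. Hence $T$ is regular at $x$.

Now let $T$ be pseudomonotone. We average the operator $G$ of Lemma 3.2 with the families $M^i$ of Lemma 3.5.

*Step 1: the average.* Put $\mu_i=2^{-i-1}$ for $i\ge1$, so that $\sum\mu_i=1/2$. Let $\mathscr X$ be the reflexive space of sequences $v=(v_i)$ in $X$ with $\sum\mu_i\|v_i\|^2<\infty$, with the duality pairing $\sum\mu_i\langle\xi_i,v_i\rangle$. Its duality map is $v\mapsto(Jv_i)$. Write $\bar v=\sum\mu_iv_i$.

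For fixed $(x,y)$, consider the operator

$$v\mapsto\big\{(p_i-G(x,y-\bar v))_i:\ p_i\in M^i_x(y+v_i)\big\}.$$

It is bounded and monotone, and it has nonempty closed convex values and a norm$\times$weak closed graph. It is therefore maximal monotone. Its sum with the duality map has a zero $v$, which is unique because $J$ is strictly monotone. For this $v$, put

$$y_0=y-\bar v,\qquad p_0=G(x,y_0),\qquad y_i=y+v_i,\qquad p_i=p_0-Jv_i\in M^i_x(y_i).$$

In particular, $\|v_i\|\le2L+2$. Define

$$A(x,y)=\frac23\Big(p_0+\sum_i\mu_ip_i\Big)=p_0-\frac23\sum_i\mu_iJv_i\in B.$$

If $y=x$, then $v=0$, and so $A(x,x)=Tx$.

Let $\Delta$ denote the difference of these quantities at any two points of $K\times X$. Direct expansion gives

$$\frac32\langle\Delta A,\Delta y\rangle=\langle\Delta p_0,\Delta y_0\rangle+\sum_i\mu_i\langle\Delta p_i,\Delta y_i\rangle+\sum_i\mu_i\langle\Delta(Jv_i),\Delta v_i\rangle. \tag{3.15}$$

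When the two points have the same first coordinate, every term on the right is nonnegative. Thus $A(x,\cdot)$ is monotone.

*Step 2: convergence of the auxiliary variables.* Let $x^n\rightharpoonup x$ and $y^n\to y$, and apply (3.15) to $(x^n,y^n)$ and $(x,y)$. The left side tends to zero. The pairings on the right are uniformly bounded. Each has nonnegative lower limit, by (3.4) or by the monotonicity of $J$. Fatou's lemma gives

$$\langle Jv_i^n-Jv_i,v_i^n-v_i\rangle\to0\quad\text{for every }i.$$

Consequently,

$$v_i^n\to v_i,\qquad y_0^n\to y_0,\qquad\sum_i\mu_iJv_i^n\to\sum_i\mu_iJv_i.$$

By Lemma 3.2, $A(x^n,y^n)\rightharpoonup A(x,y)$, and the convergence is in norm if $y_0\ne x$. In particular, $A(x,\cdot)$ is hemicontinuous.

*Step 3: the diagonal.* Suppose that $y_0=x$. Then $p_0=Tx$. Since $M^i_x$ is monotone and $Tx\in M^i_x(x)$,

$$0\le\langle p_i-Tx,y_i-x\rangle=-\langle Jv_i,v_i+\bar v\rangle.$$

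Thus $\sup_i\|v_i\|\le\|\bar v\|\le\frac12\sup_i\|v_i\|$. Hence $v=0$ and $y=x$. This proves continuity, and with it (3.13), off the diagonal.

If $y=x$, Step 2 gives, for each $i\ge1$,

$$y_i^n\to x,\qquad A(x^n,y^n)-p_i^n\to0.$$

Apply Lemma 3.5 with arbitrary $\eta>0$. We obtain $\langle A(x^n,y^n),x^n-x\rangle\to0$. If $T$ is regular at $x$, we also obtain $A(x^n,y^n)\to Tx$. □

We turn to the Tikhonov regularization of (1.1), with the norm fixed in Section 2. Given $\varepsilon>0$, the problem is to find $x_\varepsilon\in K$ such that

$$\Phi(x_\varepsilon,y)+\frac\varepsilon2\big(\|y\|^2-\|x_\varepsilon\|^2\big)\ge0\quad\text{for all }y\in K. \tag{3.16}$$

**Theorem 3.4.** *Let $K$ be a nonempty, closed, bounded and convex subset of a separable reflexive Banach space $X$. Let $\Phi:K\times X\to\mathbb R$ vanish on the diagonal, and assume that*

*(i) $\Phi(x,\cdot)$ is convex and has a Gâteaux derivative $Tx$ at $x$, for each $x\in K$;*

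*(ii) $T:K\to X^*$ is bounded and norm continuous;*

*(iii) $\Phi$ is B-pseudomonotone on $K$.*

*Then, for every $\varepsilon>0$, the operator $T+\varepsilon J$ has a continuous potential monotone representation $\nabla_y\Theta_\varepsilon$, where $\Theta_\varepsilon$ is Ky Fan hemicontinuous, vanishes on the diagonal, and is strictly convex in $y$. The map*

$$R_\varepsilon:K\to K,\qquad R_\varepsilon(x)=\operatorname*{argmin}_{y\in K}\Theta_\varepsilon(x,y),$$

*is weak-to-norm continuous, and its fixed points are exactly the solutions of (3.16).*

*Proof.* Let $x_n\rightharpoonup x$ in $K$. Condition (iii), applied to subsequences with $y=x$, gives $\limsup\Phi(x_n,x)\le0$. Since $\langle Tx_n,x-x_n\rangle\le\Phi(x_n,x)$, the operator $T$ satisfies (2.1). Hence $T+\frac\varepsilon2J$ is bounded, continuous and of class $(S_+)$.

Let $\varphi$ and $G$ be given by Lemma 3.2 for this operator. Then $G$ is continuous everywhere, and

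$$\Theta_\varepsilon(x,y)=\varphi(x,y)+\frac\varepsilon4\big(\|y\|^2-\|x\|^2\big)$$

has the stated properties.

By convexity, both $x=R_\varepsilon(x)$ and (3.16) for $x_\varepsilon=x$ are equivalent to $\langle Tx+\varepsilon Jx,y-x\rangle\ge0$ for all $y\in K$.

Finally, let $x_n\rightharpoonup x$, $y_n=R_\varepsilon(x_n)$ and $y=R_\varepsilon(x)$. Add the two optimality conditions and use the monotonicity of $G(x_n,\cdot)$. This gives

$$\frac\varepsilon2\langle Jy_n-Jy,y_n-y\rangle\le\langle G(x,y)-G(x_n,y),y_n-y\rangle\to0.$$

Therefore $y_n\to y$. □

**Example 3.1.** Consider the Navier–Stokes operators $Nx=A_0x+B_0(x,x)$ of [8, Example 3.1]. Here $A_0$ is linear, continuous and coercive. The map $B_0$ is bilinear and continuous, $\langle B_0(x,y),y\rangle=0$, and $x\mapsto B_0(x,x)$ is weakly continuous. If $x_n\rightharpoonup x$, then

$$\langle B_0(x_n,x_n),x_n-x\rangle=-\langle B_0(x_n,x_n),x\rangle\to0.$$

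Thus $N$ is of class $(S_+)$. By Theorem 3.2, it has a continuous potential monotone representation on every closed ball. No compactness of $B_0$ is needed.

**Example 3.2.** We construct a Lipschitz pseudomonotone operator on $\ell^2$ that is not semimonotone on the ball $K=\{\|x\|\le2\}$.

Let $\{e_m\}$ be the standard basis, and let $\{z_k\}$ be a sequence of finitely supported vectors dense in $U=\{\|z\|<1/4\}$. Choose $w_k=e_{j_k}$ with $j_k\ge k$ outside the support of $z_k$. Choose pairwise disjoint infinite sets $I_k$ of indices, with $I_k$ avoiding $j_k$ and the support of $z_k$. For $m\in I_k$, put

$$c_m=z_k+e_m,\qquad v_m=w_k-(1-1/k)e_m.$$

The closed balls of radius $1/4$ about the $c_m$ are pairwise disjoint and miss $\overline U$. Hence

$$Tx=x+\sum_m\max\{1-4\|x-c_m\|,0\}\,v_m$$

is Lipschitz and equals the identity on $\overline U$.

*The operator $T$ is pseudomonotone.* Let $x_n\rightharpoonup x$ be critical. We argue along subsequences. If the sequence meets only finitely many of the balls, then $\{Tx_n-x_n\}$ is relatively compact, and so $x_n\to x$.

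Otherwise, we may assume that $x_n=c_{m_n}+u_n$, where $m_n\to\infty$, $m_n\in I_{k_n}$ and $\|u_n\|\to t\le1/4$. We may also assume that $k_n$ is constant or tends to infinity. Put $\xi_n=x_n-x-e_{m_n}$ and $\lambda=1-4t$. Both $|\langle e_{m_n},\xi_n\rangle|$ and $|\langle w_{k_n},\xi_n\rangle|$ are at most $t+o(1)$. Therefore

$$\begin{aligned}\langle Tx_n,x_n-x\rangle&=\|e_{m_n}+\xi_n\|^2+\lambda\langle v_{m_n},e_{m_n}+\xi_n\rangle+o(1)\\&\ge1-\lambda+\lambda/k_n-3t+o(1)=t+\lambda/k_n+o(1).\end{aligned}$$

Criticality forces $t=0$, $k_n\to\infty$ and $\langle Tx_n,x_n-x\rangle\to0$. Then $v_{m_n}\rightharpoonup0$ and $x\in\overline U$, so $Tx_n\rightharpoonup x=Tx$.

*The operator $T$ is not semimonotone on $K$.* Suppose that $A$ is as in Definition 2.3(iii). The sets

$$E_j=\{y\in U:\ \|A(x,y)-y\|\le1/4\text{ for all }x\in K\text{ with }\|x-y\|<1/j\}$$

cover $U$. They are relatively closed, because an everywhere defined monotone hemicontinuous operator is demicontinuous. By Baire's theorem, some $E_j$ contains a ball of radius $2r$ with $0<r<\min\{1/j,1/4\}$. Thus $y_k=z_k+rw_k\in E_j$ for infinitely many $k$.

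The sequence $\{c_m\}_{m\in I_k}$ has the limit state $(z_k,z_k+w_k,1/k)$. The derivation of (3.14) keeps $y$ fixed, so it applies to $A$. For these $k$ it gives

$$\frac1k\ge r\langle z_k+w_k-A(z_k,y_k),w_k\rangle\ge r\Big(1-r-\frac14\Big)\ge\frac r2,$$

which is impossible for large $k$.

**Remark 3.1.** Theorems 3.2 and 3.3 do not extend to $K=X$. On $\ell^2$, the operator $Tx=x+\|x\|^3e_1$ is bounded, continuous and of class $(S_+)$. It has the limit states $(0,R^3e_1,R^2)$ for all $R>0$, and these violate (3.14) at $y=e_1$ when $R$ is large. Theorem 3.1 still applies to this operator.

We close by comparing our results with the closest earlier work.

**Remark 3.2.** Theorem 3.1 reverses the implication of [5, Chapter 2, Section 2.5]. Theorems 3.2 and 3.3 derive, on weakly compact sets, the kind of splitting that is assumed in [1, 2, 11]. The set-valued notion of semimonotonicity in [11] differs in detail from Definition 2.3.

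In [8, Theorem 3.4], the regularized problems are shown to be solvable, for possibly nonsmooth bifunctions and unbounded sets. Under our additional assumptions, Theorem 3.4 identifies what the regularization does. It moves the operator into Browder's class, which by Example 3.2 is strictly smaller than that of Brézis. It also turns (3.16) into a fixed point problem to which Schauder's theorem applies directly. The Ky Fan hemicontinuity of $\Theta_\varepsilon$ is consistent with [7], because $\Theta_\varepsilon$ need not be affine in its second argument.

## References

[1] F.E. Browder, Mapping theorems for noncompact nonlinear operators in Banach spaces, Proc. Nat. Acad. Sci. USA 54 (1965), 337–342.

[2] F.E. Browder, Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces, Proc. Sympos. Pure Math. 18, Part 2, Amer. Math. Soc., Providence, 1976.

[3] J. Leray, J.-L. Lions, Quelques résultats de Višik sur les problèmes elliptiques non linéaires par les méthodes de Minty–Browder, Bull. Soc. Math. France 93 (1965), 97–107.

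[4] H. Brézis, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, Ann. Inst. Fourier 18 (1968), 115–175.

[5] J.-L. Lions, Quelques méthodes de résolution des problèmes aux limites non linéaires, Dunod, Paris, 1969.

[6] J. Gwinner, A note on pseudomonotone functions, regularization, and relaxed coerciveness, Nonlinear Anal. 30 (1997), 4217–4227.

[7] D. Steck, Brezis pseudomonotonicity is strictly weaker than Ky–Fan hemicontinuity, J. Optim. Theory Appl. 181 (2019), 318–323.

[8] O. Chadli, A Tikhonov-type regularization for Brézis pseudomonotone equilibrium problems in Banach spaces, J. Appl. Numer. Optim. 3 (2021), 285–295.

[9] L. Boccardo, B. Dacorogna, A characterization of pseudo-monotone differential operators in divergence form, Comm. Partial Differential Equations 9 (1984), 1107–1117.

[10] E. Ernst, M. Théra, A converse to the Lions–Stampacchia theorem, ESAIM Control Optim. Calc. Var. 15 (2009), 810–817.

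[11] A. Visintin, Structural compactness and stability of pseudo-monotone flows, arXiv:1706.02176, 2017.

[12] S. Fitzpatrick, Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59–65.

[13] H. Debrunner, P. Flor, Ein Erweiterungssatz für monotone Mengen, Arch. Math. 15 (1964), 445–447.

[14] S. Bartz, H.H. Bauschke, S.M. Moffat, X. Wang, The resolvent average of monotone operators: dominant and recessive properties, SIAM J. Optim. 26 (2016), 602–634.

[15] E. Zeidler, Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators, Springer, New York, 1990.
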